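\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Pl}{\Pi_{\operatorname{Ch}^{\ast}}(\mu,\nu)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hh}{\mathcal{H}(\mu,\nu)}

\begin{document}
\title[Automatic continuity of transport plans]{The Automatic Continuity of Supermodular Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every supermodular transport plan between two continuous
capacities is itself continuous, and we determine how weak its continuity can
be. To each marginal we attach a nonincreasing function $K\geq1$ on $(0,1)$.
The modulus of continuity of every plan is at most
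$11\int_0^1\min\{1,tK_\mu K_\nu\}\,ds$, and its core is dominated by a measure of
mass at most $\int_0^1K_\mu K_\nu\,ds$. For nonatomic distorted probabilities a
single plan attains both integrals. As a consequence, optimal plans exist in
the class of lower continuous supermodular capacities for every nonnegative
lower semicontinuous cost.
\end{abstract}
\maketitle

\section{Introduction}

In the transport problem of Kantorovich \cite{K1942} one is given two Borel
probability measures on compact metric spaces $X$ and $Y$, and one minimizes the
integral of a cost over the probability measures on $X\times Y$ having them as
marginals. The countable additivity of these transport plans comes for free. If
a finitely additive probability on the algebra generated by the Borel rectangles
has countably additive marginals, then it extends to a Borel measure. See
Marczewski and Ryll-Nardzewski \cite{MR}.

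Gal and Niculescu \cite{GN} replaced the measures by upper continuous capacities
and the integral by that of Choquet \cite{Ch}. They paid special attention to
the set $\Pl$ of upper continuous supermodular plans with marginals $\mu$ and
$\nu$. Their paper closes with the remark, given without proof, that their
existence theorem for optimal supermodular plans is also valid for lower
continuous capacities. However, the two kinds of continuity are far from
symmetric. For a supermodular capacity, lower continuity implies upper
continuity. It forces all the probabilities in the core to be absolutely
continuous with respect to one measure, and it can be lost under weak limits
(Remark \ref{rem-weak}). This raises a question: \emph{does a supermodular plan
inherit the continuity of its marginals, and if so, at what rate?}

There is reason to doubt it. The lower envelope of all classical plans between
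two copies of Lebesgue measure is an upper continuous superadditive plan with
additive marginals, and it is not lower continuous (Remark \ref{rem-env}).

We show that for supermodular plans the answer is affirmative, and we find the
rate. Continuity is measured by a modulus $\omega_\pi(t)$, which tends to $0$
with $t$ exactly when $\pi$ is continuous. Each continuous supermodular capacity
$\mu$ has a \emph{multiplicity function} $K_\mu:(0,1)\rightarrow[1,\infty)$. It
equals $1$ when $\mu$ is additive, and it equals $k$ when the core of $\mu$
consists of all densities bounded by $k$ on a nonatomic probability space. We
prove that every $\pi\in\Pl$ satisfies
\[
\omega_\pi(t)\leq11\int_0^1\min\{1,tK_\mu(s)K_\nu(s)\}\,ds,\qquad
V(\pi)\leq\int_0^1K_\mu(s)K_\nu(s)\,ds,
\]
where $V(\pi)$ is the least mass of a measure dominating the core of $\pi$. For
nonatomic distorted probabilities both integrals are attained. In particular,
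for the marginals $P^\alpha$ and $Q^\beta$, with $P,Q$ nonatomic and
$\alpha,\beta>1$, the worst modulus is asymptotic to an explicit multiple of
$t\log(1/t)$, although the moduli of the marginals are $O(t)$.

Transport between capacities on finite spaces, where continuity is not an issue,
was studied by Torra \cite{Torra} and by Ghossoub, Saunders and Zhang
\cite{GSZ}. The work closest to ours is that of B\'{e}rczi, Geh\'{e}r, Imolay,
Lov\'{a}sz, Maga and Schwarcz \cite{BGILMS}. They proved that two increasing
submodular functions always have an increasing submodular coupling, on finite
sets and also on the algebra generated by the rectangles. Their theorem produces
one coupling, whereas ours constrain all of them, and show that on compact
metric spaces each coupling of continuous marginals extends continuously to the
Borel sets. Continuity and domination by measures for a single set function are
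treated by Schmeidler \cite{Sch} and by Lov\'{a}sz \cite[Section 6]{Lov}. We know
of no earlier result which transfers these properties from the marginals to an
arbitrary supermodular plan.

We borrow two tools from combinatorics. The first is the estimation of a
submodular function by conditioning on a random set, as in Karger \cite{Kar} and
in Calinescu, Chekuri, P\'{a}l and Vondr\'{a}k \cite{CCPV}. Here the random set
is a union of rows and columns. The second is the tensor product of linear
matroids, for which see \cite{BGILMS}.

Section 2 collects the background and introduces the modulus and the
multiplicity function. Automatic continuity is Theorem \ref{thm-auto}, in
Section 3, and the existence of optimal lower continuous plans is Corollary
\ref{cor-exist}. The two estimates displayed above are proved in Section 4, and
their sharpness in Section 5.

\section{Preliminaries on continuous capacities}

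Let $Z$ be a compact metric space. A \emph{capacity} on an algebra of subsets of
$Z$ is a monotone set function $\gamma$ with $\gamma(\emptyset)=0$ and
$\gamma(Z)=1$. Unless stated otherwise, the algebra is the Borel
$\sigma$-algebra. We call $\gamma$ \emph{upper continuous} if it is continuous
along nonincreasing sequences of sets, \emph{lower continuous} if it is
continuous along nondecreasing sequences, and \emph{continuous} if it is both. It
is \emph{supermodular} if
\[
\gamma(S\cup T)+\gamma(S\cap T)\geq\gamma(S)+\gamma(T)\quad\text{for all }S,T,
\]
and \emph{submodular} if the reverse inequality holds. The Choquet integral of a
Borel function $f\geq0$ is $(C)\int f\,d\gamma=\int_0^\infty\gamma(\{f>t\})\,dt$.
Measures are nonnegative, and $\|m\|$ denotes the total mass of $m$.

The \emph{conjugate} of $\gamma$ is $\bar\gamma(S)=1-\gamma(Z\setminus S)$.
Conjugation exchanges supermodularity with submodularity, and upper with lower
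continuity. For a submodular capacity $h$ we put
\[
h(S\mid T)=h(S\cup T)-h(T).
\]
This quantity is subadditive in $S$ and nonincreasing in $T$. Also,
\begin{equation}
|h(S)-h(S')|\leq h(S\bigtriangleup S'). \label{lip}
\end{equation}
By (\ref{lip}), a supermodular capacity $\gamma$ is continuous as soon as
$\bar\gamma(S_n)\rightarrow0$ whenever $S_n\downarrow\emptyset$. In particular,
a lower continuous supermodular capacity is continuous.

The \emph{core} of $\gamma$ is the set of finitely additive probabilities
$R\geq\gamma$, or equivalently $R\leq\bar\gamma$. We need the following result
of Schmeidler \cite{Sch}; see also \cite{MM}.

\begin{theorem}
\label{thm-sch}If $\gamma$ is supermodular, then $\bar\gamma$ is the setwise
maximum of the core of $\gamma$. If $\gamma$ is also continuous, then the core
consists of countably additive measures, and there is a Borel probability measure
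$P$ such that $\bar\gamma(S)\rightarrow0$ as $P(S)\rightarrow0$.
\end{theorem}

Such a $P$ is called a \emph{control measure} for $\gamma$.

\begin{definition}
The modulus of continuity of a supermodular capacity $\gamma$ is
\[
\omega_\gamma(t)=\inf\{a+t\|m\|:\bar\gamma\leq a+m\},\qquad0<t\leq1,
\]
where $a$ runs over $[0,\infty)$ and $m$ over the finite Borel measures.
\end{definition}

The function $\omega_\gamma$ is nondecreasing and bounded by $1$. Moreover,
\begin{equation}
\gamma\text{ is continuous if and only if }\omega_\gamma(0+)=0. \label{crit}
\end{equation}
Indeed, if $\bar\gamma\leq a+m$ and $S_n\downarrow\emptyset$, then
$\lim\bar\gamma(S_n)\leq a$. Conversely, if $P$ is a control measure, then for
each $\varepsilon>0$ there is $\delta>0$ with $\bar\gamma\leq\varepsilon+P/\delta$.

Let $\gamma$ be continuous and supermodular, and let $v_\gamma(S)$ be the
supremum of $\sum_i\bar\gamma(S_i)$ over the finite Borel partitions of $S$. Put
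$V(\gamma)=v_\gamma(Z)$. Since $\bar\gamma$ is countably subadditive, $v_\gamma$
is a measure. It is the least measure dominating $\bar\gamma$, and hence the
least one dominating the core. We have
\begin{equation}
\omega_\gamma(t)\leq tV(\gamma)\quad\text{and}\quad
V(\gamma)=\lim_{t\rightarrow0}\omega_\gamma(t)/t. \label{var}
\end{equation}
The inequality is clear. For the limit, note that if $S_1,\dots,S_N$ are disjoint
and $\bar\gamma\leq a+m$, then $\sum_i\bar\gamma(S_i)\leq Na+\|m\|$. Therefore
\begin{equation}
\sum_{i=1}^N\bar\gamma(S_i)\leq\omega_\gamma(t)/t\quad\text{for }t\leq1/N.
\label{disj}
\end{equation}

The next fact is standard; see \cite{CCPV}.

\begin{lemma}
\label{lem-ml}Let $g$ be a submodular function on the subsets of a finite set
$J$. For $r\in[0,1]^J$ let $G(r)$ be the mean of $g$ on the random set which
contains each $j$ independently with probability $r_j$. Then $G$ is concave on
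every segment whose direction has nonnegative coordinates.
\end{lemma}

Indeed, $G$ is affine in each variable, and submodularity makes its mixed second
derivatives nonpositive.

\begin{definition}
Given a finite Borel partition $\mathcal{P}$ of $Z$ and $p\in[0,1]$, let $A_p$
be the union of cells selected independently with probability $p$. The profile
of a continuous supermodular capacity $\gamma$ is
\[
\phi_\gamma(p)=\sup_{\mathcal{P}}\E\,\bar\gamma(A_p).
\]
\end{definition}

\begin{lemma}
\label{lem-K}The mean $\E\,\bar\gamma(A_p)$ does not decrease when $\mathcal{P}$
is refined. The profile is nondecreasing and concave, with $\phi_\gamma(0+)=0$
and $\phi_\gamma(1)=1$. There is a nonincreasing function
$K_\gamma:(0,1)\rightarrow[1,\infty)$, unique almost everywhere, such that
\begin{equation}
\phi_\gamma(p)=\int_0^1\min\{1,pK_\gamma(s)\}\,ds. \label{spec}
\end{equation}
\end{lemma}

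\begin{proof}
Split a cell $C$ into $C'$ and $C''$, and condition on the union $U$ of the
other selected cells. The mean changes by
\[
p(1-p)\left[\bar\gamma(U\cup C')+\bar\gamma(U\cup C'')-\bar\gamma(U\cup C)
-\bar\gamma(U)\right]\geq0.
\]
By Lemma \ref{lem-ml}, $\phi_\gamma$ is thus the limit of a net of nondecreasing
concave functions. If $\bar\gamma\leq a+m$, then
$\E\,\bar\gamma(A_p)\leq a+p\|m\|$. So $\phi_\gamma\leq\omega_\gamma$, and
$\phi_\gamma(0+)=0$ by (\ref{crit}).

The function $\kappa_\gamma(k)=k\phi_\gamma(1/k)$ is concave and nondecreasing on
$[1,\infty)$. It satisfies $1\leq\kappa_\gamma(k)\leq k$ and
$\kappa_\gamma(k)/k\rightarrow0$ as $k\rightarrow\infty$. Its right derivative is
therefore right continuous and nonincreasing, takes values in $[0,1]$, and tends
to $0$. Hence this derivative equals $\lambda(\{K_\gamma>k\})$ for an essentially
unique nonincreasing $K_\gamma\geq1$, where $\lambda$ is Lebesgue measure.
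Integration gives
\begin{equation}
\kappa_\gamma(k)=\int_0^1\min\{k,K_\gamma(s)\}\,ds, \label{kappa}
\end{equation}
which is (\ref{spec}).
\end{proof}

We call $K_\gamma$ the \emph{multiplicity function} of $\gamma$. Formula
(\ref{spec}) is the decomposition of a concave distortion into elementary ones,
familiar from Kusuoka's representation of risk measures \cite{Kus}.

\begin{remark}
\label{rem-dist}Let $P$ be a nonatomic Borel probability measure, and let $u$ be
a continuous convex function on $[0,1]$ which increases, in the wide sense, from
$u(0)=0$ to $u(1)=1$. We call $\gamma=u(P)$ a nonatomic distorted probability. It
is continuous and supermodular, and $\bar\gamma=\bar u(P)$ with
$\bar u(p)=1-u(1-p)$. Jensen's inequality gives $\phi_\gamma\leq\bar u$. The law
of large numbers, applied to partitions into cells of equal measure, gives
$\phi_\gamma=\bar u$. In particular, every profile is the profile of a nonatomic
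distorted probability.

If $\bar u(p)=\min\{1,kp\}$, then the core consists of the probability measures
$R\leq kP$, and $K_\gamma=k$. If $\gamma=P^\alpha$ with $\alpha>1$, then
\[
\lambda(\{K_\gamma>1/p\})=\bar u(p)-p\bar u'(p)\sim\tbinom{\alpha}{2}p^2
\quad\text{as }p\rightarrow0,
\]
so that $K_\gamma(s)\sim\binom{\alpha}{2}^{1/2}s^{-1/2}$ as $s\rightarrow0$.
\end{remark}

\section{The automatic continuity of supermodular plans}

From now on, $\mu$ and $\nu$ are continuous supermodular capacities on compact
metric spaces $X$ and $Y$. A \emph{transport plan} is a capacity $\pi$ on
$X\times Y$ with $\pi(A\times Y)=\mu(A)$ and $\pi(X\times B)=\nu(B)$ for all
Borel sets $A$ and $B$. As in \cite{GN}, $\Pl$ denotes the set of those plans
which are supermodular and upper continuous.

Let $\R$ be the algebra generated by the Borel rectangles. Let $\Hh$ be the set
of submodular capacities $h$ on $\R$ such that
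\[
h(A\times Y)=\bar\mu(A)\quad\text{and}\quad h(X\times B)=\bar\nu(B).
\]
No continuity is required of $h$. If $\pi\in\Pl$, then the restriction of
$\bar\pi$ to $\R$ belongs to $\Hh$. All our upper estimates come from the
following lemma.

\begin{lemma}
\label{lem-main}For each $h\in\Hh$ there are a function
$F:[0,1]^2\rightarrow[0,1]$ and finite Borel measures $m_{p,q}$ on $X\times Y$,
for $0<p,q\leq1$, with the properties below. Here
\[
I(p,q)=\phi_\mu(p)+\phi_\nu(q)-F(p,q).
\]

$(a)$ $F$ is concave in each variable, $F(p,0)=\phi_\mu(p)$,
$F(0,q)=\phi_\nu(q)$ and $F(1,1)=1$.

$(b)$ $pq\,\|m_{p,q}\|\leq I(p,q)$. In particular, $I(p,q)\geq0$.

$(c)$ $h(S)\leq F(p,q)+m_{p,q}(S)$ for all $S\in\R$.

$(d)$ For all $S\in\R$ and $0<\theta<1$,
\[
(1-\theta)h(S)\leq F(\theta p,\theta q)-\theta F(p,q)+m_{\theta p,\theta q}(S).
\]
\end{lemma}

\begin{proof}
Fix finite Borel partitions $\mathcal{P}$ of $X$ and $\mathcal{Q}$ of $Y$. We
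first work in the finite algebra whose atoms are the cells $z=x\times y$, with
$x\in\mathcal{P}$ and $y\in\mathcal{Q}$. Let $A_p\subset X$ and $B_q\subset Y$ be
independent random unions of cells, with selection probabilities $p$ and $q$.
Put
\[
T=(A_p\times Y)\cup(X\times B_q),\qquad
T_z=\big((A_p\setminus x)\times Y\big)\cup\big(X\times(B_q\setminus y)\big).
\]
Define $F(p,q)=\E\,h(T)$, and let $m_{p,q}$ be the additive set function with
\[
m_{p,q}(z)=\E\,h(z\mid T_z).
\]

The set $T_z$ contains every cell of $A_p\times B_q$ other than $z$. Let $S$ be a
union of cells, and add the cells of $S\cap(A_p\times B_q)$ one at a time. The
increment of $h$ at $z$ is at least $h(z\mid T_z)$, because the cells added
earlier lie in $T_z$. Thus
\[
\sum_{z\subset S\cap(A_p\times B_q)}h(z\mid T_z)\leq h\big(S\cap(A_p\times B_q)\big).
\]
The event $z\subset A_p\times B_q$ has probability $pq$ and is independent of
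$T_z$. Taking means, we obtain
\begin{equation}
pq\,m_{p,q}(S)\leq\E\,h\big(S\cap(A_p\times B_q)\big)\leq h(S). \label{minor}
\end{equation}
Submodularity gives $h(A_p\times B_q)\leq\bar\mu(A_p)+\bar\nu(B_q)-h(T)$. So the
case $S=X\times Y$ of (\ref{minor}) yields
\begin{equation}
pq\,m_{p,q}(X\times Y)\leq\E\,\bar\mu(A_p)+\E\,\bar\nu(B_q)-F(p,q). \label{mass}
\end{equation}

Next put $G_S(p,q)=\E\,h(S\cup T)$. Since $T_z\subset T$,
\[
h(S\cup T)\leq h(T)+\sum_{z\subset S}h(z\mid T)\leq h(T)+\sum_{z\subset S}h(z\mid T_z),
\]
whence
\begin{equation}
h(S)\leq G_S(p,q)\leq F(p,q)+m_{p,q}(S). \label{G}
\end{equation}
This is $(c)$. The quantity $h(S\cup T)$ is a submodular function of the family
of selected rows and columns, because the increment due to one row or column is
nonincreasing in that family. By Lemma \ref{lem-ml}, $F=G_\emptyset$ is concave
in each variable, and
\[
G_S(\theta p,\theta q)\geq(1-\theta)G_S(0,0)+\theta G_S(p,q)
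\geq(1-\theta)h(S)+\theta F(p,q).
\]
Together with (\ref{G}) at $(\theta p,\theta q)$, this gives $(d)$.

Now direct the pairs $(\mathcal{P},\mathcal{Q})$ by refinement. Each $S\in\R$ is
eventually a union of cells, and $0\leq m_{p,q}(S)\leq1/(pq)$. By Tychonoff's
theorem we may pass to a subnet along which all the numbers $F(p,q)$ and
$m_{p,q}(S)$ converge. By Lemma \ref{lem-K}, $\E\,\bar\mu(A_p)$ tends to
$\phi_\mu(p)$ and $\E\,\bar\nu(B_q)$ tends to $\phi_\nu(q)$. The limits therefore
satisfy $(a)$--$(d)$, with $m_{p,q}$ finitely additive on $\R$ and
$pq\,m_{p,q}\leq h$.

The last inequality bounds the marginals of $m_{p,q}$ by multiples of $\bar\mu$
and $\bar\nu$. They are thus countably additive, and so inner regular. It follows
that every member of $\R$ can be approximated from within, in $m_{p,q}$-measure,
by finite unions of compact rectangles. Hence $m_{p,q}$ is countably additive on
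$\R$ and extends to a Borel measure \cite{MR}.
\end{proof}

\begin{lemma}
\label{lem-borel}Let $\pi$ be an upper continuous capacity on $X\times Y$, let
$a\geq0$, and let $m$ be a finite Borel measure. If $\bar\pi\leq a+m$ on $\R$,
then the same holds on all Borel sets.
\end{lemma}

\begin{proof}
Every open set is the union of a nondecreasing sequence in $\R$, and $\bar\pi$ is
lower continuous. So the inequality holds on open sets. The general case follows
from the monotonicity of $\bar\pi$ and the outer regularity of $m$.
\end{proof}

We can now answer the qualitative part of our question.

\begin{theorem}
\label{thm-auto}Let $\mu$ and $\nu$ be continuous supermodular capacities. Then
every $\pi\in\Pl$ is continuous, and
\begin{equation}
\omega_\pi(pq)\leq\phi_\mu(p)+\phi_\nu(q)\quad\text{for all }p,q\in(0,1].
\label{subadd}
\end{equation}
Moreover, the map $\pi\mapsto\bar\pi|_{\R}$ is a bijection from $\Pl$ onto $\Hh$.
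\end{theorem}

\begin{proof}
Apply Lemma \ref{lem-main} to $\bar\pi|_{\R}$. By Lemma \ref{lem-borel}, the
inequality $(c)$ holds on all Borel sets. Then $(b)$ gives
\[
\omega_\pi(pq)\leq F(p,q)+pq\,\|m_{p,q}\|\leq F(p,q)+I(p,q),
\]
which is (\ref{subadd}). Since both profiles vanish at $0+$, so does
$\omega_\pi$, and $\pi$ is continuous by (\ref{crit}).

Let $h\in\Hh$, and put $a_n=F(1/n,1/n)$ and $m_n=m_{1/n,1/n}$. Then
$h\leq a_n+m_n$ on $\R$, and $a_n\rightarrow0$ because $I\geq0$. Consider the
finite measure
\[
M=\sum_{n\geq1}\frac{2^{-n}}{1+\|m_n\|}\,m_n.
\]
By (\ref{lip}), $h$ is uniformly continuous for the pseudometric
$M(S\bigtriangleup S')$. The algebra $\R$ is dense in the Borel sets for this
pseudometric, so $h$ has a unique extension $\tilde h$ which is continuous for
it. Union and intersection are continuous operations, so $\tilde h$ is a
submodular capacity. It is continuous along monotone sequences, since these
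converge in the pseudometric. Its conjugate therefore belongs to $\Pl$, which
proves surjectivity.

Finally, suppose that $\pi\in\Pl$ and $\bar\pi|_{\R}=h$. Lemma \ref{lem-borel}
gives $\bar\pi\leq a_n+m_n$ on all Borel sets. So $\bar\pi$ is continuous for the
same pseudometric, and $\bar\pi=\tilde h$.
\end{proof}

\begin{remark}
\label{rem-env}Supermodularity cannot be dropped, even for additive marginals.
Take $X=Y=[0,1]$, and let $\pi(S)$ be the infimum of $R(S)$ over all probability
measures $R$ with both marginals equal to $\lambda$. This is a superadditive
plan. It is upper continuous, being an infimum of measures. For $n\geq2$ let
$\Gamma_n$ be the graph of the rotation $x\mapsto x+1/n$ \emph{(mod} $1)$ of
$[0,1)$. These graphs are disjoint and $\bar\pi(\Gamma_n)=1$. The sets
$\bigcup_{j\geq n}\Gamma_j$ decrease to $\emptyset$, so $\pi$ is not lower
continuous.
\end{remark}

The core of the plan in Remark \ref{rem-env} contains the plans of infinitely
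many Monge maps with disjoint graphs. For a supermodular plan, the number of such
maps is bounded in terms of the marginals.

\begin{corollary}
Every $\pi\in\Pl$ has a control measure. If $\phi_\mu(p)+\phi_\nu(q)<1$, with
$p,q>0$, then any family of mutually singular measures in the core of $\pi$ has
fewer than $1/(pq)$ members.
\end{corollary}

\begin{proof}
The first assertion follows from Theorems \ref{thm-sch} and \ref{thm-auto}. A
family of $N$ mutually singular measures in the core gives $N$ disjoint sets with
$\bar\pi(S_i)=1$. Then $\omega_\pi(1/N)\geq1$ by (\ref{disj}), while
$\omega_\pi(pq)<1$ by (\ref{subadd}). Hence $1/N>pq$.
\end{proof}

We next prove the existence assertion in the closing remark of \cite{GN}, in a
stronger form. The set of plans is not assumed to be nonempty, and the cost need
not be continuous.

\begin{corollary}
\label{cor-exist}Let $\mu$ and $\nu$ be lower continuous supermodular capacities,
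and let $c:X\times Y\rightarrow[0,\infty]$ be lower semicontinuous. Then the set
of lower continuous supermodular plans is nonempty and equals $\Pl$, and
$(C)\int c\,d\pi$ attains its minimum on it.
\end{corollary}

\begin{proof}
The two sets of plans coincide by Theorem \ref{thm-auto} and (\ref{lip}). We
identify them with $\Hh$, which is a compact subset of $[0,1]^{\R}$. By
\cite[Theorem 3.3]{BGILMS}, any two submodular capacities on finite sets are the
marginals of a submodular capacity on the product. So the conditions defining
$\Hh$ can be met on the algebra generated by any pair of finite partitions, and
$\Hh\neq\emptyset$ by compactness.

Choose nested finite partitions of $X\times Y$ into Borel rectangles, with mesh
tending to $0$. On each cell of the $n$th partition, let $c_n$ be the infimum of
$\min\{c,n\}$ over that cell. Then $c_n\uparrow c$ pointwise. The integral
$(C)\int c_n\,d\pi$ is a fixed linear combination of finitely many values of
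$\pi$ on $\R$, so it is continuous on $\Hh$. Since every plan is lower
continuous, $\pi(\{c_n>t\})\uparrow\pi(\{c>t\})$, and therefore
\[
(C)\int c\,d\pi=\sup_n\,(C)\int c_n\,d\pi.
\]
Thus the cost is a lower semicontinuous function on a nonempty compact set.
\end{proof}

\begin{remark}
\label{rem-weak}Corollary \ref{cor-exist} cannot be derived from weak compactness
of the class of all lower continuous supermodular capacities, because that
compactness fails. The capacities $\lambda^n$ on $[0,1]$ belong to the class, and
$(C)\int f\,d\lambda^n\rightarrow\min f$ for every continuous $f\geq0$. A
capacity representing this limit vanishes on all proper closed subsets, including
the sets $\{0\}\cup[1/j,1]$, which increase to $[0,1]$. So it is not lower
continuous.
\end{remark}

\section{The modulus of continuity of a transport plan}

The estimate (\ref{subadd}) is not the final word. For additive marginals it
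gives a modulus of order $\sqrt t$, whereas the true order is $t$. To find the
right bound, write $K=K_\mu$ and $L=K_\nu$, and put
\[
\Omega(t)=\int_0^1\min\{1,tK(s)L(s)\}\,ds,\qquad
\Delta(t)=\lambda(\{tKL>1\}).
\]
Clearly $\Delta\leq\Omega$, and $\Omega$ is continuous on $[0,1]$ with
$\Omega(0)=0$.

\begin{theorem}
\label{thm-mod}Let $\mu$ and $\nu$ be continuous supermodular capacities and let
$\pi\in\Pl$. For all $t\in(0,1]$ and $\theta\in(0,1)$,
\begin{equation}
\omega_\pi(t)\leq\frac{1+\theta}{1-\theta}\,\Omega(t)
+\Big(2+\frac{1+\theta}{\theta^2}\Big)\Delta(t). \label{refined}
\end{equation}
In particular,
\[
\omega_\pi(t)\leq11\,\Omega(t)\quad\text{and}\quad V(\pi)\leq\int_0^1K(s)L(s)\,ds.
\]
\end{theorem}

The proof follows the function $I$ of Lemma \ref{lem-main} along a monotone curve
through the points $(K(s),L(s))$. We first construct the curve.

\begin{lemma}
\label{lem-curve}There are continuous nondecreasing functions
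$k,l:[1,\infty)\rightarrow[1,\infty)$, with $k(\tau)l(\tau)=\tau$, such that for
all $s$ and $\tau$,
\begin{align*}
K(s)L(s)\leq\tau&\quad\text{implies}\quad K(s)\leq k(\tau)\text{ and }L(s)\leq l(\tau),\\
K(s)L(s)\geq\tau&\quad\text{implies}\quad K(s)\geq k(\tau)\text{ and }L(s)\geq l(\tau).
\end{align*}
\end{lemma}

\begin{proof}
Put
\[
k(\tau)=\sup_{s'}\min\{K(s'),\tau/L(s')\}\vee1,\qquad l(\tau)=\tau/k(\tau).
\]
Then $k$ is nondecreasing, while $k(\tau)/\tau$ is nonincreasing and at most $1$.
Hence $l$ is nondecreasing and at least $1$, and both functions are continuous.

Fix $s$. Since $K$ and $L$ are both nonincreasing, every $s'$ satisfies
$K(s')\leq K(s)$ or $\tau/L(s')\leq\tau/L(s)$. Consequently
\[
\min\{K(s),\tau/L(s)\}\leq k(\tau)\leq\max\{K(s),\tau/L(s)\}.
\]
Both implications follow from this.
\end{proof}

We record two consequences, in which $k=k(\tau)$, $l=l(\tau)$ and $\wedge$ denotes
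the minimum:
\begin{gather}
(K\wedge k)(L\wedge l)=(KL)\wedge\tau, \label{prod}\\
\{K>k\}\cup\{L>l\}\subset\{KL>\tau\}\subset\{K\geq k\}\cap\{L\geq l\}. \label{incl}
\end{gather}

\begin{lemma}
\label{lem-rho}Let $I$ be as in Lemma \ref{lem-main}, and put
$\rho(k,l)=kl\,I(1/k,1/l)$ for $k,l\geq1$. If $k\leq k'$ and $l\leq l'$, then
\begin{equation}
\rho(k',l')-\rho(k,l)\leq l\,[\kappa_\mu(k')-\kappa_\mu(k)]
+k'\,[\kappa_\nu(l')-\kappa_\nu(l)]. \label{step}
\end{equation}
Moreover, for every $\tau\geq1$,
\begin{equation}
\rho(k(\tau),l(\tau))\leq\int_0^1(KL)\wedge\tau\,ds. \label{path}
\end{equation}
\end{lemma}

\begin{proof}
For fixed $q=1/l$, the function $p\mapsto\phi_\mu(p)-I(p,q)=F(p,q)-F(0,q)$ is
concave and vanishes at $0$. Its quotient by $p$ is thus nonincreasing. This
means that $\kappa_\mu(k)-\rho(k,l)/l$ is nondecreasing in $k$. In the same way,
$\kappa_\nu(l)-\rho(k,l)/k$ is nondecreasing in $l$. Passing from $(k,l)$ to
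$(k',l)$ and then to $(k',l')$, we get (\ref{step}).

Let $e(\tau)$ be the left side of (\ref{path}) minus the right side. Since
$I(1,1)=1$, we have $e(1)=0$. Take $\tau<\tau'$, and let $(k,l)$ and $(k',l')$ be
the corresponding points of the curve. By (\ref{prod}) and (\ref{incl}),
\begin{align*}
(KL)\wedge\tau'-(KL)\wedge\tau
&=(K\wedge k'-K\wedge k)(L\wedge l)+(K\wedge k')(L\wedge l'-L\wedge l)\\
&\geq l\,(K\wedge k'-K\wedge k)+k\,(L\wedge l'-L\wedge l).
\end{align*}
Integrate this, using (\ref{kappa}), and subtract the result from (\ref{step}).
We obtain
\[
e(\tau')-e(\tau)\leq(k'-k)\,[\kappa_\nu(l')-\kappa_\nu(l)]\leq(k'-k)(l'-l).
\]
Now sum over a partition of $[1,\tau]$. The sum of the right sides is at most
$k(\tau)$ times the largest increment of $l$, and this tends to $0$ with the
mesh. Hence $e(\tau)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-mod}]
Apply Lemma \ref{lem-main} to $\bar\pi|_{\R}$. Put $\tau=1/t$, $k=k(\tau)$,
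$l=l(\tau)$, $p=1/k$ and $q=1/l$, so that $pq=t$. Write $\Omega$ and $\Delta$ for
$\Omega(t)$ and $\Delta(t)$. By (\ref{path}),
\[
I(p,q)=t\rho(k,l)\leq\Omega.
\]
By (\ref{incl}), the sets $\{K>k\}$ and $\{L>l\}$ have measure at most $\Delta$.

The difference $\min\{1,\theta pK\}-\theta\min\{1,pK\}$ vanishes where $K\leq k$,
and it never exceeds $1-\theta$. So (\ref{spec}) gives
$\phi_\mu(\theta p)-\theta\phi_\mu(p)\leq(1-\theta)\Delta$, and similarly for
$\nu$. Since $I(\theta p,\theta q)\geq0$, it follows that
\begin{equation}
F(\theta p,\theta q)-\theta F(p,q)\leq2(1-\theta)\Delta+\theta\,\Omega. \label{const}
\end{equation}

By (\ref{kappa}), $\kappa_\mu(k/\theta)-\kappa_\mu(k)\leq k(\theta^{-1}-1)\Delta$,
and similarly for $\nu$. Lemma \ref{lem-main}$(b)$ and (\ref{step}) now give
\begin{equation}
t\,\|m_{\theta p,\theta q}\|\leq t\rho(k/\theta,l/\theta)
\leq\Omega+(\theta^{-1}-1)(1+\theta^{-1})\Delta. \label{meas}
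\end{equation}
By Lemma \ref{lem-main}$(d)$ and Lemma \ref{lem-borel}, $(1-\theta)\omega_\pi(t)$
is at most the sum of the right sides of (\ref{const}) and (\ref{meas}). This is
(\ref{refined}). The choice $\theta=1/2$ gives
$\omega_\pi(t)\leq3\Omega+8\Delta\leq11\,\Omega$.

Finally, suppose that $KL$ is integrable. Then $\Omega(t)/t\leq\int_0^1KL\,ds$, and
\[
\Delta(t)/t\leq\int_{\{KL>1/t\}}KL\,ds\rightarrow0\quad\text{as }t\rightarrow0.
\]
Divide (\ref{refined}) by $t$, let $t\rightarrow0$ using (\ref{var}), and then let
$\theta\rightarrow0$. The result is $V(\pi)\leq\int_0^1KL\,ds$.
\end{proof}

\section{The worst plan between distorted probabilities}

We now show that both integrals in Theorem \ref{thm-mod} are attained. By Remark
\ref{rem-dist}, every profile comes from a nonatomic distorted probability. So,
among bounds which depend only on the two profiles, the bound on $V(\pi)$ is the
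best possible, and the bound on $\omega_\pi$ can be improved at most in its
constant.

\begin{theorem}
\label{thm-sharp}Let $\mu=u(P)$ and $\nu=v(Q)$ be nonatomic distorted
probabilities. Then there is $\pi\in\Pl$ such that
\[
\omega_\pi(t)=\Omega(t)\ \text{ for all }t\in(0,1]\quad\text{and}\quad
V(\pi)=\int_0^1K(s)L(s)\,ds.
\]
\end{theorem}

\begin{proof}
We first construct a submodular capacity $h$ on $\R$ such that
\begin{align}
h(A\times B)&=\int_0^1\min\{1,P(A)K(s)\}\,\min\{1,Q(B)L(s)\}\,ds, \label{rect}\\
h(S)&\leq\Omega\big((P\otimes Q)(S)\big)\quad\text{for all }S\in\R. \label{upper}
\end{align}
By compactness of $[0,1]^{\R}$, it suffices to do this on the finite algebra
generated by a pair of finite partitions $\mathcal{P}$ and $\mathcal{Q}$.

Given an integer $N\geq1$ and reals $k,l\geq1$, put $d=\lceil N/k\rceil$ and
$d'=\lceil N/l\rceil$. For $1\leq i,j\leq N$ consider the vectors
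\[
\xi_i=(1,i,\dots,i^{d-1})\in\mathbb{R}^{d},\qquad
\eta_j=(1,j,\dots,j^{d'-1})\in\mathbb{R}^{d'}.
\]
Any $d$ of the $\xi_i$ are linearly independent, and so are any $d'$ of the
$\eta_j$. The formula
\[
r_N^{k,l}(E)=\frac{1}{dd'}\dim\operatorname{span}\{\xi_i\otimes\eta_j:(i,j)\in E\}
\]
defines a submodular capacity on $\{1,\dots,N\}^2$, which satisfies
\begin{gather*}
r_N^{k,l}(E_1\times E_2)=\min\{1,|E_1|/d\}\,\min\{1,|E_2|/d'\},\\
r_N^{k,l}(E)\leq\min\{1,kl\,|E|/N^2\}.
\end{gather*}

For each $N$, partition $\{1,\dots,N\}$ into possibly empty blocks $D_x$, for
$x\in\mathcal{P}$, in such a way that $|D_x|/N\rightarrow P(x)$ as
$N\rightarrow\infty$. Choose blocks $D'_y$, for $y\in\mathcal{Q}$, in the same
way. For a union of cells $S$ put
\[
h_N(S)=\int_0^1r_N^{K(s),L(s)}\Big(\bigcup_{x\times y\subset S}D_x\times D'_y\Big)\,ds.
\]
The integrand is a step function of $s$, and $h_N$ is a submodular capacity on
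the finite algebra. Let $h$ be the limit of a convergent subsequence. Since
$N/d\rightarrow k$ and $N/d'\rightarrow l$, dominated convergence gives
(\ref{rect}). The continuity of $\Omega$ gives (\ref{upper}).

By (\ref{rect}), (\ref{spec}) and Remark \ref{rem-dist}, the marginals of $h$ are
$\bar\mu$ and $\bar\nu$. Theorem \ref{thm-auto} then provides $\pi\in\Pl$ with
$\bar\pi|_{\R}=h$.

Fix $t\in(0,1]$. From (\ref{upper}) we get
\[
\bar\pi\leq\Delta(t)+\Big(\int_{\{tKL\leq1\}}KL\,ds\Big)\,P\otimes Q
\]
on $\R$, and hence on all Borel sets, by Lemma \ref{lem-borel}. Therefore
$\omega_\pi(t)\leq\Omega(t)$.

For the reverse inequality, put $p=1/k(1/t)$ and $q=1/l(1/t)$. By (\ref{rect})
and (\ref{prod}), $\bar\pi(A\times B)=\Omega(t)$ whenever $P(A)=p$ and $Q(B)=q$.
Since $P$ is nonatomic, there is a Borel map $f:X\rightarrow[0,1)$ which pushes
$P$ forward to $\lambda$. For $r\in[0,1)$, let $A^r$ be the set of points $x$ for
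which the fractional part of $f(x)+r$ is less than $p$. Then $P(A^r)=p$, and each
point of $X$ belongs to $A^r$ for a set of parameters $r$ of measure $p$. Define
$B^{r'}\subset Y$ in the same way, using $Q$ and $q$. If $\bar\pi\leq a+m$, then
Fubini's theorem gives
\[
\Omega(t)\leq a+\int_0^1\!\!\int_0^1m(A^r\times B^{r'})\,dr\,dr'=a+t\|m\|.
\]
Thus $\omega_\pi(t)=\Omega(t)$. The value of $V(\pi)$ follows from (\ref{var}) and
monotone convergence.
\end{proof}

\begin{corollary}
\label{cor-final}Let $\mu=u(P)$ and $\nu=v(Q)$ be nonatomic distorted
probabilities.

$(a)$ Every plan in $\Pl$ has its core dominated by a finite measure if and only
if $\int_0^1K_\mu K_\nu\,ds<\infty$.

$(b)$ If $\bar\mu=\min\{1,kP\}$ and $\bar\nu=\min\{1,lQ\}$, with $k,l\geq1$, then
\[
\max_{\pi\in\Pl}\omega_\pi(t)=\min\{1,klt\}.
\]

$(c)$ If $\mu=P^\alpha$ and $\nu=Q^\beta$, with $\alpha,\beta>1$, then
\[
\sup_{\pi\in\Pl}\omega_\pi(t)\sim
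\sqrt{\binom{\alpha}{2}\binom{\beta}{2}}\;t\log\frac1t\quad\text{as }t\rightarrow0.
\]
\end{corollary}

\begin{proof}
Part $(a)$ is immediate from Theorems \ref{thm-mod} and \ref{thm-sharp}. In part
$(b)$ we have $K=k$ and $L=l$. So every plan satisfies
$\omega_\pi(t)\leq tV(\pi)\leq klt$ and $\omega_\pi\leq1$, and Theorem
\ref{thm-sharp} gives equality for one plan.

For $(c)$, denote the square root by $b$. By Remark \ref{rem-dist},
$K(s)L(s)\sim b/s$ as $s\rightarrow0$. Hence $\Delta(t)\sim bt$ and
\[
\Omega(t)=\Delta(t)+t\int_{\Delta(t)}^1KL\,ds\sim bt\log(1/t).
\]
Since $\Delta(t)=o(\Omega(t))$, the upper bound follows from (\ref{refined}), with
$\theta$ arbitrarily small. The lower bound is Theorem \ref{thm-sharp}.
\end{proof}

\begin{remark}
Less ambiguous marginals may admit less regular plans. The conjugate of $P^2$ is
$2P-P^2\leq\min\{1,2P\}$, so the core of $P^2$ lies inside that of the capacity
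in Corollary \ref{cor-final}$(b)$ with $k=2$. For $k=l=2$, every supermodular
plan has its core dominated by a measure of mass at most $4$. Between $P^2$ and
$Q^2$ there is a supermodular plan whose core is dominated by no finite measure.
\end{remark}

\begin{remark}
By induction, an upper continuous supermodular capacity on a finite product of
compact metric spaces is continuous whenever all its one-dimensional marginals
are. This fails for countable products. On $\{0,1\}^{\mathbb{N}}$, the capacity
which vanishes on all proper Borel subsets is upper continuous and supermodular.
Its marginals live on finite sets, yet it is not lower continuous.
\end{remark}

\end{document}
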